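# Logarithmic or Linear: The Zero-One Law for Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

For a loss $g:\mathbb R\to\mathbb R_{\ge0}$, column subset selection asks for a few columns of an $n\times n$ matrix $A$ whose span competes with the best rank-$k$ matrix $B$ under the error $\sum_{i,j}g(A_{i,j}-B_{i,j})$. Song, Woodruff and Zhong showed that $O(k\log n)$ columns give a $\mathrm{poly}(k)$ approximation if $g$ is approximately monotone and obeys an approximate triangle inequality. They also showed by example that neither assumption can simply be dropped.

We ask which growth rates the number of columns can have as $g$ varies, and we prove that there is a gap. For *every* Borel function violating either assumption, $\Omega_g(n)$ columns are needed for any finite approximation factor, already when $k=1$. The proof uses a sum-product argument from the theory of Borel subrings of $\mathbb R$, and the statement is false without a regularity assumption on $g$. Below $\log n$ there are no further gaps: every nondecreasing concave function of $\log n$ is the rate of some loss. We also extend the law to unimodal losses of two arguments, such as Bregman divergences. These admit column subset selection only if, up to constants, they depend on the residual alone.

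## 1 Introduction

A low rank approximation built from actual columns of a matrix inherits their sparsity and their meaning. For the Frobenius norm and the entrywise $\ell_p$ norms, $k$ columns always come within a $\mathrm{poly}(k)$ factor of the best rank-$k$ matrix [CGK+17]. Other noise models lead to other entrywise losses $\|M\|_g=\sum_{i,j}g(M_{i,j})$, which are the subject of generalized low rank models [UHZB16].

Song, Woodruff and Zhong [SWZ19] proposed a "zero-one law" for such losses. They isolated two properties of $g$ under which $O(k\log n)$ columns suffice. They proved that the Huber loss needs $\Omega(\sqrt{\log n})$ columns. They also showed that the identity matrix is a hard instance for a jump function and for ReLU, each of which lacks one of the properties.

As a referee of that paper observed [Rev19], two examples do not show that the properties are necessary. Oscillating, asymmetric or rapidly growing losses might still be handled by a different argument, or with somewhat more columns. This suggests a broader question.

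**Question 1.1 (Possible Numbers of Columns).** *As $g$ ranges over all loss functions, how can the number of columns needed grow with $n$? Is the answer $\Theta(\sqrt n)$ for some loss? Is it $\Theta(\log^2 n)$, or $\Theta(\log\log n)$?*

**Notation.** Logarithms are in base 2 and $\mu$ is Lebesgue measure. We write $A_j$ for a column of $A$, $A_S$ for the columns indexed by $S$, and $v_{-j}$ for the vector $v$ with coordinate $j$ deleted. The all-ones matrix is $J$. Let
$$\mathrm{OPT}_k(A)=\inf_{\operatorname{rank}B\le k}\|A-B\|_g,\qquad \mathrm{cost}(A,S)=\inf_X\|A-A_SX\|_g .$$
For $\alpha\ge1$, a set $S$ is *$(k,\alpha)$-good* if $\mathrm{cost}(A,S)\le\alpha\,\mathrm{OPT}_k(A)$. It is *proper* if it omits a column. Let $s_g(n,k,\alpha)$ be the least $s$ such that every $n\times n$ matrix has a $(k,\alpha)$-good set of size at most $s$, or $\infty$ if there is no such $s$. Two losses are *equivalent* if each is at most a constant times the other.

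### 1.1 Our Results

#### 1.1.1 A Zero-One Law

Call $g$ *tame* if it has the two structural properties of [SWZ19] for some constant $C$.

**Approximate triangle inequality.** $g(x+y)\le C(g(x)+g(y))$ for all $x,y$.

**Monotone property.** $g(x)\le Cg(y)$ whenever $|x|\le|y|$.

| Loss | $g(x)$ | Property that fails |
|---|---|---|
| $\epsilon$-insensitive | $\max(\lvert x\rvert-\epsilon,0)$ | triangle |
| Hyperbolic cosine | $\cosh x-1$ | triangle |
| von Mises | $1-\cos x$ | monotone |
| One-sided Huber | $x^2$ for $x\le1$, and $2x-1$ for $x>1$ | monotone |
| Irrationality | $0$ on $\mathbb Q$, and $1$ elsewhere | monotone |

*Table 1: Some losses that are not tame.*

**Zero-one law (sufficient conditions).** This direction is known.

**Theorem 1.2 ([SWZ19]).** *If $g$ is tame, then $s_g(n,k,\alpha)=O(k\log n)$ for some $\alpha=(2k)^{O_g(1)}$.*

**Zero-one law (necessary conditions).** Our main result is the converse.

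**Theorem 1.3.** *Let $g:\mathbb R\to\mathbb R_{\ge0}$ be a Borel function that is not tame. There is an integer $R=R(g)$ such that, for all $n\ge2$ and $\alpha\ge1$, some matrix with $n$ columns and at most $Rn$ rows has no proper $(1,\alpha)$-good set. Consequently,*
$$s_g(n,k,\alpha)\ge\lfloor n/R\rfloor\qquad\text{for all } n\ge 2R,\ k\ge1,\ \alpha\ge1 .$$

We do not assume continuity, symmetry or $g(0)=0$, and $\alpha$ may depend on $n$ arbitrarily. Thus if $o(n)$ columns achieve any finite factor for $k=1$, then $O(k\log n)$ columns achieve a $\mathrm{poly}(k)$ factor for every $k$. In particular, no Borel loss has rate $\sqrt n$ or $\log^2n$. The proof does not construct the hard matrices explicitly.

Some regularity is needed. Appendix B gives a non-Borel loss that is not tame, yet needs only $k$ columns.

#### 1.1.2 Tight Bounds on the Number of Columns

The gap begins exactly at $\log n$, and every slower concave rate occurs.

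**Theorem 1.4.** *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(t)\le t$. Let $g(x)=|x|\cdot2^{\omega(\log\max(1,|x|))}$. For $n\ge\max(2,k^2)$ and $\alpha\ge4(k+1)^6$,*
$$s_g(n,k,\alpha)=\Theta\!\left(k+k\,\frac{\omega(\log n)}{\log\alpha}\right),$$
*where the implied constants are absolute.*

The choice $\omega(t)=t$ gives the reverse Huber loss of [SWZ19]. For fixed $k$ and $\alpha$ it needs $\Theta(\log n)$ columns, while $|x|\ln(e+|x|)$ needs $\Theta(\log\log n)$ for large fixed $\alpha$. The proof is in Appendix C.

#### 1.1.3 Losses of Two Arguments

A generalized low rank model may use an error $\sum_{i,j}\ell(A_{i,j},B_{i,j})$, and good sets are then defined in the same way. Call $\ell:\mathbb R^2\to\mathbb R_{\ge0}$ *unimodal* if each function $\ell(a,\cdot)$ is continuous, vanishes exactly at $a$, and is monotone on each side of $a$.

**Theorem 1.5.** *Let $\ell$ be unimodal. Either $\ell(a,b)$ is equivalent to $g(a-b)$ for a tame $g$, or for all $n\ge2$ and $\alpha\ge1$ some matrix with $n$ columns has no proper $(2,\alpha)$-good set.*

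Here we do not bound the number of rows. The proof is in Appendix D.

As an example, let $\ell$ be the Bregman divergence of $\phi\in C^2(\mathbb R)$ with $\phi''>0$. Then $\ell(a,a+y)\sim\phi''(a)y^2/2$ as $y\to0$. So the first alternative holds exactly when $\sup\phi''/\inf\phi''<\infty$, that is, when $\ell$ is equivalent to the squared loss.

### 1.2 Overview of our Approach and Related Work

Woodruff and Yasuda [WY23] improved the approximation factors of [SWZ19] for tame losses of at least linear growth, and Bhaskara, Mahabadi and Vakilian [BMV23] reduced their subset size for the Huber loss. The lower bounds we know of concern particular losses: $\ell_1$ [SWZ17], $\ell_p$ [CGK+17, MW21], $\ell_\infty$ [WY23], and the examples in [SWZ19]. Theorem 1.3 applies to all Borel losses outside the tame class.

We prove its contrapositive. Suppose a column can always be dropped at bounded cost. Multiples of the identity then give the triangle inequality at once. Monotonicity is harder, because a regression may place its residuals in the dips of $g$, about which we know nothing.

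Normalize so that $g(1)\le1$, and call $x$ *cheap* if $g(x)$ is bounded. We must show that all of $[-1,1]$ is cheap. From the ability to drop a column, we deduce that every $v\in[1,2]^n$ satisfies a linear relation whose coefficients keep a prescribed list of cheap numbers cheap. Fubini's theorem then gives numbers $v_1,\dots,v_{n-1}$ whose combinations with such coefficients fill an interval. We remove these generators one at a time until one remains.

This last step follows Edgar and Miller [EM03]. In their work on the dimension of Borel subrings, they eliminate generators to show that a Borel subring $E$ with $v_1E+\dots+v_dE=\mathbb R$ is all of $\mathbb R$. Our setting has two additional difficulties.

First, a product of cheap numbers need not be cheap. We therefore let the prescribed list depend on the generators, and add to it the products we will need. This changes which generators work, and a pigeonhole argument on measures resolves the circularity.

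Second, for many losses all tiny numbers are cheap, so a relation that is merely nonzero carries no information. We need relations with a coefficient of size at least one.

## 2 The Zero-One Law for General Losses

Call $g$ *$(m,n)$-reducible* if, for some $\alpha$, every matrix with at most $m$ rows and exactly $n$ columns has a proper $(1,\alpha)$-good set. Theorem 1.3 follows from the next statement. Proofs omitted here are in Appendix A.

**Proposition 2.1.** *Let $r\ge1$ and $n\ge2$. A Borel loss that is both $(r+1,r+1)$-reducible and $(r(n+1),n)$-reducible is tame.*

For the rest of this section, $g,r,n$ satisfy these hypotheses.

### 2.1 Properties of Reducible Losses

**Lemma 2.2.** *There is an integer $K$ with the following property. Let $A$ have one of the two shapes in Proposition 2.1, let $\operatorname{rank}B\le1$, and suppose $g\le\tau$ on all entries of $A-B$, where $\tau>0$. Then there are an index $j$ and a vector $z$ with $z_j=1$ such that $g\le K\tau$ on all entries of $Az$.*

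Apply this to the square matrices $A=(a-b)I$ and $B=-bJ$. The entries of $A-B$ are $a$ and $b$, and $(Az)_j=a-b$. Hence
$$g(a-b)\le K\max(g(a),g(b)).$$
In turn, $g(0)\le Kg(b)$, then $g(-b)\le K^2g(b)$, and finally $g(a+b)\le K^3\max(g(a),g(b))$. This is the approximate triangle inequality.

It also follows that $g$ is equivalent to $\max(g(x),g(-x),g(0))$. Reducibility and tameness are invariant under equivalence, so we may assume that $g$ is even and minimal at $0$. We enlarge $K$ so that Lemma 2.2 holds for this loss and $g(a+b)\le K\max(g(a),g(b))$.

Given $y\ne0$ and $\tau>g(y)$, the loss $x\mapsto g(yx)/\tau$ has all these properties with the same $K$. The monotone property therefore follows, on letting $\tau\downarrow g(y)$, from this claim:
$$\text{if }g(1)\le1,\text{ then }g\le C\text{ on }[-1,1],\text{ where }C=C(K,r,n).\tag{1}$$

From now on assume $g(1)\le1$. **All constants, and all functions of $N$ below, depend only on $K,r,n$.** For $L\ge1$ and a finite list $Y$ of reals, define
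$$E_L=\{x: g(x)\le L\},\qquad M_L(Y)=\{z: zy\in E_L\text{ for all }y\in Y\}.$$
Both sets are symmetric and contain $0$. Moreover,
$$\text{a sum of at most $q$ elements of }M_L(Y)\text{ lies in }M_{K^qL}(Y),\tag{2}$$
and likewise for $E_L$. An *$N$-list* is a list of at most $N$ elements of $E_N$.

The next lemma replaces a long list by one of length $r$. This is what keeps the number of rows linear. It resembles the chain condition of Baldwin and Saxl [BS76].

**Lemma 2.3.** *Let $L\ge1$.*

*(I) Every $y\in\mathbb R^{r+1}$ has an index $j$ with $M_L(y_{-j})\subseteq M_{KL}(y)$.*

*(II) Every list $Y$ of at most $N$ reals has a sublist $Y'$ of length at most $r$ with $M_L(Y')\subseteq M_{K^NL}(Y)$.*

Although $g$ may have dips, $r$ suitable test points cannot all fall into them.

**Lemma 2.4.** *There is a constant $C_1$ such that for every $L\ge1$ some $T\in[1,2]^r$ satisfies*
$$\lambda\in M_L(T)\ \Longrightarrow\ \lambda\cdot[-2,2]\subseteq E_{C_1L}.$$

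Together, these lemmas turn a dropped column into an exact linear relation.

**Lemma 2.5.** *For every $N$ there is $L=L(N)$ with the following property. For every $N$-list $Y$ and every $v\in[1,2]^n$, some $z\in M_L(Y)^n$ has $\langle z,v\rangle=0$ and a coordinate equal to $1$.*

### 2.2 From Relations to Monotonicity

Say that $V\in[1,2]^d$ *$L$-spans over $Y$* if every $w\in[-2,2]$ equals $\langle x,V\rangle$ for some $x\in M_L(Y)^d$. A *large relation* for $V$ is a vector $z$ with $\langle z,V\rangle=0$ and $\|z\|_\infty\ge1$.

The following is an approximate version of the fact that $\mathbb R$ is not a direct sum of two nonzero analytic subgroups [LeG83].

**Lemma 2.6.** *There is an integer constant $C_2\ge1$ with the following property. If $d\ge2$, the entries of $Y$ lie in $E_L$, and $V\in[1,2]^d$ $L$-spans over $Y$, then $V$ has a large relation in $M_{C_2L}(Y)^d$.*

An *$N$-rule* in dimension $d$ is a universally measurable map sending each $V\in[1,2]^d$ to an $N$-list $Y(V)$, all of the same length. Consider the following statement.

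> $(P_d)$ There are a constant $\delta_d>0$ and integers $L_d(N)\ge N$ such that, for every $N$-rule $Y$ in dimension $d$, there is a measurable $G\subseteq[1,2]^d$ with $\mu(G)\ge\delta_d$ in which every $V$ $L_d(N)$-spans over $Y(V)$.

**Lemma 2.7.** *$(P_{n-1})$ holds.*

**Lemma 2.8.** *For $2\le d\le n-1$, $(P_d)$ implies $(P_{d-1})$.*

These lemmas give $(P_1)$. Apply it to the constant $1$-rule $Y=(1)$, for which $M_L(Y)=E_L$. We obtain $v\in[1,2]$ with $[-2,2]\subseteq v\cdot E_{L_1(1)}$. Hence $[-1,1]\subseteq E_{L_1(1)}$, which proves (1) and Proposition 2.1.

## A Missing Proofs in Section 2

We use two standard facts. A set or map is *universally measurable* if it is measurable for the completion of every finite Borel measure.

**Fact A.1** ([Kec95, Theorems 18.1 and 21.10], [BS78, Section 7.7]). *In Euclidean spaces:*

*(a) Projections of Borel sets are universally measurable.*

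*(b) Preimages of universally measurable sets under universally measurable maps are universally measurable. Hence such maps are closed under composition.*

*(c) (Jankov–von Neumann) If $Q$ is a Borel set of pairs $(u,z)$, there is a universally measurable map $\zeta$ with $(u,\zeta(u))\in Q$ for every $u$ in the projection of $Q$.*

The second fact is a quantitative form of Steinhaus's theorem.

**Fact A.2.** *Let $F\subseteq[1,2]$ be measurable with $\mu(F)\ge\delta>0$, and let $q=\lceil3/\delta\rceil$. Every $w\in[-2,2]$ is a sum of at most $2\cdot q!$ elements of $F\cup-F$.*

*Proof.* Assume $w\ge0$. The $q+1$ sets $F+iw/q!$, for $0\le i\le q$, lie in $[1,4]$ and have total measure greater than $3$. Two of them meet, so $pw/q!=f-f'$ for some $1\le p\le q$ and $f,f'\in F$. Then $w=(q!/p)(f-f')$. ∎

### A.1 Proof of Lemma 2.2

Let $e$ bound the number of entries in both shapes, and let $\alpha$ work for both. Some proper $S$ has $\mathrm{cost}(A,S)\le\alpha e\tau$. For any integer $K>\alpha e$, some $X$ therefore has $\|A-A_SX\|_g\le K\tau$. Take $j\notin S$. Column $j$ of $A-A_SX$ has the form $Az$ with $z_j=1$. ∎

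### A.2 Proof of Lemma 2.3

(I) Suppose not. Then for each $j$ there is $\lambda_j$ with $\lambda_jy_i\in E_L$ for all $i\ne j$, but $\lambda_jy_j\notin E_{KL}$. Let
$$A=\mathrm{diag}(\lambda_1y_1,\dots,\lambda_{r+1}y_{r+1}),\qquad B=\lambda y^\top.$$
All entries of $A-B$ lie in $E_L$. But $z_j=1$ implies $(Az)_j=\lambda_jy_j\notin E_{KL}$, contradicting Lemma 2.2.

(II) Induct on $N$. If $Y$ has length at most $r$, take $Y'=Y$. Otherwise apply (I), at level $K^{N-1}L$, to the first $r+1$ entries. Deleting the entry it finds leaves a list $Y''$ with $M_{K^{N-1}L}(Y'')\subseteq M_{K^NL}(Y)$. Apply the induction hypothesis to $Y''$. ∎

### A.3 Proof of Lemma 2.4

Let $W_j=\{y\in[1,2]^{r+1}:M_L(y_{-j})\subseteq M_{KL}(y)\}$. Its complement in the cube is a projection of a Borel set, so $W_j$ is measurable. By Lemma 2.3(I) these sets cover the cube, so $\mu(W_j)\ge1/(r+1)$ for some $j$.

By Fubini's theorem, there is $T\in[1,2]^r$ whose section $F=\{y_j:y\in W_j,\ y_{-j}=T\}$ is measurable with $\mu(F)\ge1/(r+1)$. If $\lambda\in M_L(T)$, then $\lambda F\subseteq E_{KL}$. Fact A.2 and (2) give $\lambda\cdot[-2,2]\subseteq E_{C_1L}$. ∎

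### A.4 Proof of Lemma 2.5

Take $Y'$ from Lemma 2.3(II) and $T$ from Lemma 2.4, both at level $KN$. Choose $\Lambda>0$ with $|y|\le\Lambda$ for all $y\in Y$. Let $A$ have the rows
$$y\,e_i^\top\quad(y\in Y',\ i\in[n]),\qquad\qquad \Lambda t\,v^\top\quad(t\in T).$$
There are at most $r(n+1)$ rows. Let $B$ vanish on rows of the first kind and equal $A$ on the others. Then $B$ has rank one, and all entries of $A-B$ lie in $E_N$.

Let $z$ and $j$ be given by Lemma 2.2, and put $\theta=\langle z,v\rangle$. The rows of the first kind show that every coordinate of $z$ lies in
$$M_{KN}(Y')\subseteq M_{K^{N+1}N}(Y).$$
The other rows show that $\Lambda\theta\in M_{KN}(T)$, so $\Lambda\theta\cdot[-2,2]\subseteq E_{C_1KN}$.

Fix any $i\ne j$. Since $|y/v_i|\le\Lambda$ for all $y\in Y$, we get $\theta/v_i\in M_{C_1KN}(Y)$. The vector $z-(\theta/v_i)e_i$ is orthogonal to $v$ and has $j$-th coordinate $1$. By (2), it lies in $M_L(Y)^n$ for a suitable $L=L(N)$. ∎

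### A.5 Proof of Lemma 2.6

Write $V=(v_1,\dots,v_d)$ and $M=M_L(Y)^d$. The set $M$ is symmetric. It contains $e_1$ and $e_2$, because the entries of $Y$ lie in $E_L$. Let $p=2\cdot6!+1$ and $C_2=K^p$. If the lemma fails, then by (2),
$$\text{every sum $z$ of at most $p$ vectors of $M$ with }\langle z,V\rangle=0\text{ has }\|z\|_\infty<1.\tag{3}$$
For each $w\in[0,2]$, choose any $\pi(w)\in M$ with $\langle\pi(w),V\rangle=w$.

We first show that $\pi$ is bounded. The sets
$$F_b=\{\langle x,V\rangle:x\in M,\ \|x\|_\infty\le b\}\cap[1,2]$$
are measurable by Fact A.1(a), and they increase to $[1,2]$ as $b\to\infty$. Fix $b$ with $\mu(F_b)\ge1/2$. By Fact A.2, each $w\in[0,2]$ equals $\langle x,V\rangle$, where $x$ is a sum of at most $p-1$ vectors of $M$ of norm at most $b$. Applying (3) to $\pi(w)-x$ gives $\|\pi(w)\|_\infty\le pb+1$.

Let $f(w)$ be the second coordinate of $\pi(w)$, and let $\beta=\sup_{0\le w<v_1}|f(w)|$, which is finite. For $w\in[0,v_1)$, write $2w=w'+\epsilon v_1$ with $w'\in[0,v_1)$ and $\epsilon\in\{0,1\}$. Applying (3) to $2\pi(w)-\pi(w')-\epsilon e_1$ gives $2|f(w)|\le\beta+1$. Hence $\beta\le1$.

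Finally write $2v_2=w+qv_1$ with $w\in[0,v_1)$ and $q\in\{0,\dots,4\}$. The vector $2e_2-qe_1-\pi(w)$ is a sum of at most seven vectors of $M$ and is orthogonal to $V$. Its second coordinate is $2-f(w)\ge1$, contradicting (3). ∎

### A.6 Proof of Lemma 2.7

Let $Y$ be an $N$-rule in dimension $n-1$, and take $L=L(nN)$ from Lemma 2.5. Define
$$W_j=\{v\in[1,2]^n:\ v_j=\langle x,v_{-j}\rangle\text{ for some }x\in M_L(Y(v_{-j}))^{n-1}\}.$$
This is the preimage of a projection of a Borel set under $v\mapsto(v,Y(v_{-j}))$, so it is measurable by Fact A.1.

For each $v$, apply Lemma 2.5 to the concatenation of $Y(v_{-1}),\dots,Y(v_{-n})$, which is an $nN$-list. This shows that the sets $W_j$ cover the cube. So $\mu(W_j)\ge1/n$ for some $j$.

By Fubini's theorem there is a measurable $G\subseteq[1,2]^{n-1}$ with $\mu(G)\ge1/(2n)$ such that, for each $V\in G$, the section $\{v_j:v\in W_j,\ v_{-j}=V\}$ is measurable and has measure at least $1/(2n)$. By Fact A.2 and (2), each $V\in G$ $CL$-spans over $Y(V)$, for a constant $C$. ∎

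### A.7 Proof of Lemma 2.8

Let $Y$ be an $N$-rule in dimension $d-1$. For $V\in[1,2]^d$, let $Y^+(V)$ be the concatenation of $Y(V_{-1}),\dots,Y(V_{-d})$. Define nondecreasing sequences by
$$N_1=d(d+1)N,\qquad \Lambda_t=L_d(N_t),\qquad N_{t+1}=C_2\Lambda_t .$$

*Enlarging the rule.* Let $H_t$ be the set of $V$ that have a large relation in $M_{N_{t+1}}(Y^+(V))^d$. Then $H_1\subseteq H_2\subseteq\cdots$. Being such a relation is a Borel condition on $V$, the list and the vector. By Fact A.1, the set $H_t$ is therefore universally measurable, and there is a universally measurable map $z^t$ that picks such a relation on $H_t$ and is $0$ elsewhere.

Set $Y_1=Y^+$. Let $Y_{t+1}(V)$ consist of $Y^+(V)$ together with all products
$$z^t_l(V)\,y\qquad(l\in[d],\ y\in Y^+(V)).$$
This list has length at most $N_1$, and its entries lie in $E_{N_{t+1}}$. So each $Y_t$ is an $N_t$-rule. Let $G_t$ be the set that $(P_d)$ provides for it.

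*Finding a stage where little changes.* Each $V\in G_t$ $\Lambda_t$-spans over $Y_t(V)$, and hence over the sublist $Y^+(V)$. Lemma 2.6 gives $G_t\subseteq H_t$.

The sets $H_{t+1}\setminus H_t$ are disjoint, so one of them with $t\le t_0:=\lceil2/\delta_d\rceil$ has measure at most $\delta_d/2$. For this $t$, the inclusion $G_{t+1}\subseteq H_{t+1}$ gives
$$\mu(G_{t+1}\cap H_t)\ge\delta_d/2.$$
Hence there are $i\in[d]$ and a measurable $U\subseteq G_{t+1}\cap H_t$, with $\mu(U)\ge\delta_d/(2d)$, on which $|z^t_i|\ge1$. By inner regularity we may take $U$ to be $\sigma$-compact. Then $G=\{V_{-i}:V\in U\}$ is measurable and $\mu(G)\ge\delta_d/(2d)$.

*Eliminating a generator.* Fix $V\in U$ and $w\in[-2,2]$, and write $z=z^t(V)$. Since $|z_i|\ge1$, we have $w/z_i\in[-2,2]$. So $w/z_i=\langle x,V\rangle$ for some $x\in M_{\Lambda_{t+1}}(Y_{t+1}(V))^d$. Put
$$x'=z_ix-x_iz .$$
Then $\langle x',V\rangle=w$ and $x'_i=0$. For $y\in Y(V_{-i})$ and $l\in[d]$, both $z_iy$ and $z_ly$ belong to $Y_{t+1}(V)$. Therefore
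$$x'_ly=x_l(z_iy)-x_i(z_ly)\in E_{K\Lambda_{t+1}}.$$
Thus $V_{-i}$ $K\Lambda_{t+1}$-spans over $Y(V_{-i})$. This proves $(P_{d-1})$ with $\delta_{d-1}=\delta_d/(2d)$ and $L_{d-1}(N)=K\Lambda_{t_0+1}$. ∎

### A.8 Proof of Theorem 1.3

If $g$ is not $(n,n)$-reducible for any $n\ge2$, take $R=1$. Otherwise fix $r\ge1$ such that $g$ is $(r+1,r+1)$-reducible. By Proposition 2.1, $g$ is not $(r(n+1),n)$-reducible for any $n\ge2$, so $R=2r$ works.

For the second claim, let $n'=\lfloor n/R\rfloor\ge2$. Take a matrix $A$ with $n'$ columns and at most $n$ rows that has no proper $(1,\alpha n^2)$-good set. Repeat rows and columns to obtain an $n\times n$ matrix $A'$. Then $\mathrm{OPT}_k(A')\le n^2\,\mathrm{OPT}_1(A)$. A set $S'$ of fewer than $n'$ columns of $A'$ consists of copies of a proper set $S$ of columns of $A$. Hence
$$\mathrm{cost}(A',S')\ge\mathrm{cost}(A,S)>\alpha n^2\,\mathrm{OPT}_1(A)\ge\alpha\,\mathrm{OPT}_k(A').\qquad∎$$

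### A.9 Proof of Theorem 1.2

The theorem in [SWZ19] is algorithmic and is stated with minima. For completeness we prove the existence statement with infima. Here and in Appendices B and C, it suffices to compete with each fixed $B$ of rank at most $k$, because there are finitely many column sets.

Let $\Delta=A-B$ and $c_j=\|\Delta_j\|_g+\|\Delta\|_g/n$. Split the indices into $O(\log n)$ classes within which the $c_j$ agree up to a factor of $2$. From the columns of $B$ in each class, select a basis of their span of maximum volume.

By Cramer's rule, $B_j=\sum_sx_sB_s$, where $s$ runs over at most $k$ selected indices in the class of $j$ and $|x_s|\le1$. Then
$$A_j-\sum_sx_sA_s=\Delta_j-\sum_sx_s\Delta_s.\tag{4}$$
By tameness this costs at most $(2k)^{O_g(1)}c_j$, and $\sum_jc_j=2\|\Delta\|_g$. ∎

## B Necessity of a Regularity Assumption

**Proposition B.1.** *There is a loss $g$ that is not tame and has $s_g(n,k,k+1)\le k$ for all $n$ and $k$.*

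*Proof.* Using the axiom of choice, take a field automorphism $\sigma$ of $\mathbb C$ with $\sigma(\sqrt2)=-\sqrt2$. For real $x$, let $g(x)=|\sigma(x)|$. This loss is subadditive and multiplicative. It is not tame, because $g(1)=1$ while $g((\sqrt2-1)^t)=(\sqrt2+1)^t$ for all positive integers $t$.

The determinant argument of [CGK+17] now applies. Write $A=B+\Delta$, and let $b_j$ be the coordinate vector of $B_j$ in a basis of the column space of $B$. Put $c_j=\|\Delta_j\|_g+\epsilon$ with $\epsilon>0$. Choose $S$ of size $\operatorname{rank}B$ maximizing $g(\det b_S)/\prod_{s\in S}c_s$.

By Cramer's rule, $B_j=\sum_{s\in S}x_sB_s$ with $g(x_s)\le c_j/c_s$. By (4), column $j$ costs at most $(k+1)c_j$. Let $\epsilon\to0$. ∎

## C Rates Below the Gap

We prove Theorem 1.4. Write $g(x)=|x|h(x)$. Since $\omega$ is nondecreasing and subadditive, $h(xy)\le h(x)h(y)$, and so $g(xy)\le g(x)g(y)$. Also $h=1$ on $[-1,1]$, and $1\le h(x)\le x$ for $x\ge1$. In particular, $g(x_1+\dots+x_t)\le t^2\sum_ig(x_i)$.

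### C.1 Upper Bound

We use the exchange step of Awerbuch and Kleinberg [AK08], started from a shrunken optimal basis. Write $A=B+\Delta$. If $B=0$ or $\Delta=0$, the claim is immediate. Otherwise put
$$c_j=\|\Delta_j\|_g+\|\Delta\|_g/n,\qquad w_j=B_j/c_j,\qquad D=h(2n),\qquad\beta=\alpha^{1/4}.$$
Note that $c_j/c_s\le2n$ for all $j$ and $s$.

Select the indices $S_0$ of a maximum volume basis among the $w_j$, and start from the basis $\{w_s/D:s\in S_0\}$. Scan the indices $j$ in order of nonincreasing $c_j$, expanding $w_j$ in the current basis. If some coefficient exceeds $\beta$ in absolute value, select $j$ and replace the corresponding basis vector by $w_j$.

Each exchange multiplies the volume by more than $\beta$, and the volume can grow by at most $D^k$ in total. The number of selected columns is therefore at most
$$k+k\frac{\log D}{\log\beta}\le k+8k\frac{\omega(\log n)}{\log\alpha}.$$

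If $j$ is not selected, its expansion gives $B_j=\sum_sx_sB_s$ over at most $k$ selected indices. For each of them, either $|x_s|\le\beta c_j/c_s$ with $c_s\ge c_j$, or $|x_s|\le\beta c_j/(Dc_s)$. In both cases $g(x_s)\le\beta^2c_j/c_s$. In the first case this uses $h(c_j/c_s)=1$, and in the second it uses $h(c_j/(Dc_s))\le D$.

By (4), column $j$ costs at most $(k+1)^3\beta^2c_j$. The total is at most $2(k+1)^3\sqrt\alpha\,\|\Delta\|_g\le\alpha\|\Delta\|_g$. ∎

### C.2 Hardness

As in the Huber instance of [SWZ19], we use groups of columns at different scales that contribute about equally to the optimum. Let
$$\gamma=512\alpha,\qquad q=\left\lfloor\frac{\omega(\frac14\log n)}{2\log\gamma}\right\rfloor.$$
A matrix of rank $k$ needs $k$ columns, and concavity gives $\omega(\frac14\log n)\ge\frac14\omega(\log n)$. So it suffices to show that $kq/2$ columns are needed when $q\ge1$.

*The matrix.* By continuity, choose $1<v_1<\dots<v_q\le n^{1/4}$ with $h(v_i)=\gamma^{2i}$. Put $m_i=\lceil\gamma^iv_i\rceil$ and $\Lambda=2\gamma m_q$.

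A *block* has one top row and, for each type $i\in[q]$, a further $m_i$ rows reserved for that type. It has $\lceil m_q/m_i\rceil$ identical columns of type $i$. Each has $\Lambda v_i$ in the top row, $1$ in the rows of its type, and $0$ elsewhere. Both dimensions of a block are at most
$$1+qm_q\le\gamma^{2q}v_q\le v_q^2\le n/k.$$
Let $A$ be block diagonal with $k$ blocks, padded with zeros to size $n\times n$. Keeping only the top rows shows that $\mathrm{OPT}_k(A)\le2kqm_q$.

*The cost of a missed type.* Suppose no column of type $j$ is selected in some block, and consider any fit to such a column. Let $x_i$ be the total coefficient on columns of type $i$ in that block.

If $\sum_{i\ne j}|x_i|v_i<v_j/2$, the top row costs at least $\Lambda/2\ge4\alpha m_j$. Otherwise some $i\ne j$ has $|x_i|\ge uv_j/v_i$, where $u=2^{-|i-j|}/4$. The rows of type $i$ then cost
$$m_ig(x_i)\ge\tfrac12m_j\,\gamma^{i-j}\,u\,h(uv_j/v_i).$$
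For $i>j$ we use $h\ge1$. For $i<j$, submultiplicativity gives
$$h(uv_j/v_i)\ge\frac{h(v_j)}{h(v_i)\,h(1/u)}\ge u\gamma^{2(j-i)}.$$
In both cases the cost is at least
$$\tfrac12m_j\gamma^{|i-j|}u^2\ge\gamma m_j/128=4\alpha m_j.$$

So the columns of a missed type cost at least $4\alpha m_q$ in total. A set of fewer than $kq/2$ columns misses more than $kq/2$ of the $kq$ pairs of a block and a type. Its cost exceeds $2\alpha kqm_q\ge\alpha\,\mathrm{OPT}_k(A)$. ∎

## D Losses of Two Arguments

We prove Theorem 1.5. Suppose that, for some $n\ge2$ and $\alpha$, every matrix with $n$ columns has a proper $(2,\alpha)$-good set. Let $\mathcal F\subseteq\mathbb R^n$ be spanned by $\mathbf 1$ and $(1,2,\dots,n)$, and put $C=2\alpha n^2$.

**Claim D.1.** *Let the rows of $B$ lie in $\mathcal F$, let $\tau=\sum_{t,i}\ell(A_{t,i},B_{t,i})>0$, and let $\epsilon>0$. There are $j$ and $x\in\mathbb R^n$ with $x_j=0$ such that:*

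*(I) $\ell(A_{t,j},(Ax)_t)\le2\alpha\tau$ for every row index $t$;*

*(II) $|\langle f,x\rangle-f_j|<\epsilon$ when $f$ is $\mathbf 1$ or a row of $B$.*

*Proof.* Choose an integer $m$ with $m\,\ell(f_j,f_j\pm\epsilon)>2\alpha\tau$ for all these $f$ and all $j$. Append $m$ copies of each $f$ to both $A$ and $B$. The enlarged $A$ has $\mathrm{OPT}_2\le\tau$, so some column $j$ can be fitted from the others, with coefficients $x$, at cost at most $2\alpha\tau$. The original rows give (I). The appended rows and unimodality give (II). ∎

*A triangle inequality.* For $a\ne b$ and any $c$, apply the claim to the $n\times n$ matrices $A=bJ+(a-b)I$ and $B=cJ$. Here $A_{j,j}=a$ and $(Ax)_j=b\langle\mathbf 1,x\rangle$. Letting $\epsilon\to0$ gives
$$\ell(a,b)\le C(\ell(a,c)+\ell(b,c)).$$
Taking $c=a$ gives the first inequality below, and the second follows:
$$\ell(a,b)\le C\ell(b,a),\qquad\ell(a,b)\le C^2(\ell(a,c)+\ell(c,b)).\tag{5}$$

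*Translation invariance.* Fix $a,b\in\mathbb R$ and $y>0$. For each ordered pair $i\ne j$, choose $f^{ij}\in\mathcal F$ with $f^{ij}_i=a$ and $f^{ij}_j=b$. Let $B$ have the rows $f^{ij}$, and let $A$ have the rows $f^{ij}+ye_i$. Then $0<\tau\le n^2\ell(a+y,a)$.

Take $j$ and $x$ from the claim. By (II), some $i\ne j$ has $x_i\ge(1-\epsilon)/(n-1)$. In row $(i,j)$, column $j$ has entry $b$, while its fitted value is
$$\langle f^{ij},x\rangle+x_iy\ \ge\ b-\epsilon+\frac{(1-\epsilon)y}{n-1}\ \ge\ b+\frac yn$$
for small $\epsilon$. By (I) and unimodality, $\ell(b,b+y/n)\le C\ell(a+y,a)$.

This holds for every $b$. Chaining $n$ such steps with (5) gives $\ell(b,b+y)\le C'\ell(a,a+y)$, with $C'$ independent of $a$, $b$ and $y$. Together with the approximate symmetry in (5), this shows that $\ell(a,b)$ is equivalent to $g(a-b)$, where $g(x)=\ell(0,|x|)$. This $g$ is monotone by unimodality, and it satisfies the approximate triangle inequality by (5). ∎

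Rank two cannot be replaced by rank one in Theorem 1.5. Entrywise cubing preserves rank one and scalar multiples, so for $k=1$ the loss $|a^3-b^3|$ reduces to $\ell_1$. One column then gives a factor of $2$ [CGK+17], although this loss is not equivalent to a function of $a-b$.
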